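# Depth Limits of Meta-Learning with ReLU Neural Tangent Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Meta-RKHS algorithms of Zhou et al. (2021) replace the inner loop of MAML by energies built from the meta-model's Neural Tangent Kernel (NTK), which is frozen during adaptation. We ask how far these energies can be lowered by any choice of width and weights. We consider fully-connected, scalar-output ReLU networks with squared loss and noiseless labels. We first characterize the continuous kernels that such networks can approximate, up to scale, on a compact domain. Two hidden layers give exactly the completely positive kernels plus an explicit first-layer term. Three hidden layers give every positive semidefinite kernel.

This difference can cost exponentially many samples. Consider linear tasks on $\{\pm1\}^d$ that share $r$ relevant coordinates, and allow an adaptation time worth $\tau$ stable gradient steps, with $\tau$ above a universal constant. To reduce the loss fourfold, three hidden layers need $\Theta(r)$ shots, while two hidden layers of unrestricted width need $\min\{d,re^{r/\tau}\}^{\Theta(1)}$. For fixed $\tau$ and suitable $r$, this is $\Theta(\log d)$ against $\Theta(d)$. With unlimited adaptation time, we show that driving the closed-form energy to zero on the sine wave benchmark takes exactly two shots with three hidden layers and exactly three shots with two. With one hidden layer, no finite number suffices.

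## 1 Introduction

Model Agnostic Meta-Learning (MAML) (Finn et al., 2017) trains an initialization from which a few gradient steps solve a new task. To avoid differentiating through those steps, Zhou et al. (2021) proposed two objectives based on the NTK (Jacot et al., 2018). Meta-RKHS-I rewards a large functional gradient, and Meta-RKHS-II adapts by a closed-form kernel gradient flow. Their analysis compares these objectives with each other and with a Taylor expansion of MAML. It leaves open how good the best solution of either objective is.

Both objectives see a network only through its output function and its NTK. One hidden layer already approximates every continuous output function. Any limit that survives unrestricted width and perfect meta-training must therefore come from the kernel. This raises a question that does not arise for randomly initialized networks: *which kernels can be obtained by choosing the weights?*

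Depth is known to matter in meta-learning. Finn & Levine (2018) proved that MAML with a sufficiently deep network is a universal learner. They also observed that extra layers help even when the tasks do not need them. Arnold et al. (2021) studied this effect through scalar linear models and experiments. The closest lower bound is due to Saunshi et al. (2020): on noisy one-dimensional subspace tasks, a linear model needs $\Omega(d)$ shots from any initialization, while a two-layer linear network needs $O(1)$. The kernel in that lower bound does not depend on the initialization. Chua et al. (2021) separate frozen from fine-tuned representations, which compares two methods rather than two depths.

Outside meta-learning, the NTKs of wide random ReLU networks on the sphere have the same eigenvalue decay at every depth (Bietti & Bach, 2021). One hidden layer realizes every positive semidefinite dot-product kernel if the activation may be designed (Simon et al., 2022). Safran (2026) separates all adjacent ReLU depths in the width needed to approximate a function. Our separations concern samples and persist at unlimited width. To our knowledge, they are the first such separations between two and three hidden layers in meta-learning.

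Our contributions, all for the setting of Section 2, are as follows.

- We characterize the continuous kernels reachable with two hidden layers and with three or more. This gives the exact infimum of the Meta-RKHS-II energy at every depth $L\ge3$.
- On subspace tasks over the hypercube, we determine up to constants the best gain of Meta-RKHS-I at a stable step size. For Meta-RKHS-II with a bounded adaptation budget, we prove an exponential gap in shots between two and three hidden layers. The logarithm of the shot count is determined up to a constant factor.
- With unlimited adaptation time, we find the number of shots needed for vanishing error on sine waves at every depth. We also give an unbounded gap between one and two hidden layers at constant error.

**Table 1:** Shots needed by Meta-RKHS-II with the best width and weights. $L$ counts hidden layers.

| Tasks | Requirement | $L=1$ | $L=2$ | $L\ge3$ |
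|---|---|---|---|---|
| Subspace, $r=\lceil16\tau\log d\rceil$ | energy $\le1/8$, fixed budget $\tau\ge\tau_0$ | $\Omega(d)$ | $\Theta(d)$ | $\Theta(\log d)$ |
| Sine waves | infimum $0$, any time | impossible | $3$ | $2$ |
| Periodic, $M$ periods | energy $\le1/8$, any time | $\ge M/2$ | $\le16$ | $\le16$ |

## 2 Preliminaries

### 2.1 Meta-Learning in RKHS

Inputs follow a distribution $\mu$ on a compact set $\mathcal X\subset\mathbb R^d$. A task is a random function $y:\mathcal X\to\mathbb R$ with continuous mean $m$ and continuous covariance $\Gamma$. The learner observes $y$ at $n$ independent inputs $X=(x^1,\dots,x^n)$, called shots, which are independent of $y$. Norms and inner products of functions are those of $L^2(\mu)$. We identify a kernel $K$ with its integral operator, and write $\operatorname{tr}K=\mathbb E K(x,x)$ and $(u\otimes u)(x,x')=u(x)u(x')$.

Let $f$ be a meta function and $K$ a bounded positive semidefinite (PSD) kernel. With squared loss, the Meta-RKHS-I energy is

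$$\widetilde{\mathcal E}(\alpha,f,K)=\mathbb E\Big[\tfrac12\|f-y\|^2-\alpha\langle f-y,K(f-y)\rangle\Big].$$

Put $H=K(X,X)/n$ and $\psi_t(\lambda)=\int_0^te^{-s\lambda}\,ds$. The Meta-RKHS-II predictor and energy are

$$f^t=f+\tfrac1nK(\cdot,X)\,\psi_t(H)\big(y(X)-f(X)\big),\qquad \overline{\mathcal E}_n(t,f,K)=\tfrac12\mathbb E\|f^t-y\|^2,$$

with $f^\infty=\lim_{t\to\infty}f^t$. These are the energies of Zhou et al. (2021), up to a rescaling of time by $n$.

Given $X$, the predictor lies in $f+U_X$, where $U_X=\operatorname{span}\{K(\cdot,x^i):i\le n\}$. Projecting onto $U_X^\perp$ and subtracting the mean over tasks gives

$$2\overline{\mathcal E}_n(t,f,K)\ge\mathbb E\operatorname{dist}(y-m,U_X)^2\qquad\text{for all }t\in[0,\infty].\tag{1}$$

### 2.2 The Neural Tangent Kernel

A network of depth $L$ has $L$ hidden layers of arbitrary finite widths:

$$g^0=x,\qquad z^h=W^hg^{h-1}+\beta^h,\qquad g^h=\sigma(z^h),\qquad f_\theta=z^{L+1}\in\mathbb R.$$

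Here $\sigma$ is the ReLU. Let $b^h=\partial f_\theta/\partial z^h$, computed by back-propagation with $\sigma'(0)=0$. The NTK with respect to all weights and biases is

$$\Theta(x,x')=\sum_{h=1}^{L+1}\big(b^h(x)\cdot b^h(x')\big)\big(1+g^{h-1}(x)\cdot g^{h-1}(x')\big).\tag{2}$$

The energies of a network are those of the pair $(f_\theta,\Theta)$.

### 2.3 Adaptation Budget

Multiplying $K$ by a constant and dividing $\alpha$ or $t$ by that constant changes neither energy. Speed of adaptation must therefore be measured relative to the kernel. Define the *sharpness*

$$S_n(K)=\mathbb E\,\lambda_{\max}(H).$$

We call $\alpha S_n(K)$, respectively $tS_n(K)$, the *budget*. Gradient descent on the linearized model is stable for step sizes up to $2/\lambda_{\max}(H)$. A budget $\tau$ thus corresponds to order $\tau$ stable steps.

## 3 Limits of Meta-Learning in RKHS

We first describe the kernels available at each depth, and then optimize the two energies over them. All proofs are in the Appendix.

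### 3.1 Kernels Reachable by Meta-Training

Call a pair $(f,K)$ *reachable at depth $L$* if there are depth-$L$ networks $\theta_i$ and constants $c_i>0$ such that $f_{\theta_i}\to f$ and $c_i\Theta_{\theta_i}\to K$ uniformly. For finite $\alpha$ and $t$, both energies and the sharpness are continuous under uniform convergence. Hence actual networks approximate the energy and budget of a reachable pair arbitrarily well.

Let $\Lambda(x,x')=1+x\cdot x'$. Let $\mathcal C(\mathcal X)$ be the cone of kernels

$$K(x,x')=P(x,x')+\Lambda(x,x')B(x,x'),\qquad P=\sum_i\phi_i\otimes\phi_i,\qquad B=\sum_ju_j\otimes u_j,\tag{3}$$

where the sums are finite, the functions are bounded and measurable, and **every $\phi_i$ is nonnegative**. We abbreviate this as $K=P+\Lambda B$. On a finite set, such a $P$ is called completely positive (Berman & Shaked-Monderer, 2003).

**Theorem 1.** *(a) The NTK of every network of depth $L\le2$ belongs to $\mathcal C(\mathcal X)$.*

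*For continuous $f$ and $K$, the following also hold.*

*(b) The pair $(f,K)$ is reachable at depth $2$ if and only if the restriction of $K$ to every finite $F\subset\mathcal X$ belongs to $\mathcal C(F)$.*

*(c) For each $L\ge3$, the pair $(f,K)$ is reachable at depth $L$ if and only if $K$ is PSD.*

Each tangent feature of the last two weight layers has a single sign. Features that change sign arise only further down. With two hidden layers they must come from the first layer, where each feature $u$ is accompanied by $ux_1,\dots,ux_d$. A third hidden layer allows these extra features to be scaled away.

**Corollary 2.** *For every $L\ge3$, the infimum of $\overline{\mathcal E}_n$ over depth-$L$ networks and all times is*

$$\tfrac12\,\mathbb E\big[\Gamma(x,x)-\Gamma(x,X)\Gamma(X,X)^{+}\Gamma(X,x)\big].$$

*No pair $(f,K)$, from any architecture, has smaller energy.*

This is the classical risk of the best affine predictor. When width is unrestricted, layers beyond the third cannot improve Meta-RKHS-II.

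### 3.2 Meta-RKHS-I: The Gain from a Stable Step

In this subsection and the next we use *subspace tasks*. For $2\le r\le d$, let

$$x\sim\mathrm{Unif}\{\pm1\}^d,\qquad y(x)=\sum_{j\le r}\xi_jx_j,\qquad\mathbb E\xi=0,\quad\mathbb E\xi\xi^\top=I_r/r.$$

Each task is computed by two ReLU units, and the best loss without adaptation is $1/2$. The meta-learner may know the task distribution, including the relevant coordinates. At $f=0$, Meta-RKHS-I rewards the alignment

$$A(K)=\mathbb E\langle y,Ky\rangle=\frac1r\sum_{j\le r}\langle x_j,Kx_j\rangle.$$

**Theorem 3.** *On subspace tasks, every $K\in\mathcal C(\mathcal X)$, and hence every NTK of depth at most two, satisfies*

$$A(K)\le\Big(\frac{1+2\log n}{r}+\frac n{d+1}\Big)S_n(K)\qquad\text{for all }n\ge1.$$

A nonnegative feature that is spread out correlates with the constant function, which creates a large eigenvalue. A concentrated feature creates a large diagonal in the Gram matrix. Balancing the two effects gives the logarithm. The term $n/(d+1)$ comes from the first layer and is, in order, what linear regression achieves without meta-learning.

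**Theorem 4.** *On subspace tasks, let $L\ge2$ and $0<\tau\le1/2$. The infimum of $\widetilde{\mathcal E}$ over depth-$L$ networks and $\alpha\ge0$ with budget at most $\tau$ equals $\frac12-\tau\gamma_L$, where, up to universal constant factors,*

$$\gamma_2\asymp\min\Big\{1,\ \frac{\log(2n)}r+\frac nd\Big\},\qquad\gamma_L\asymp\min\Big\{1,\ \frac nr\Big\}\quad(L\ge3).$$

*For $\tau>1/2$ the infimum is $-\infty$.*

In high dimension, two hidden layers thus gain from $n$ shots what three hidden layers gain from about $\log n$ shots.

### 3.3 Meta-RKHS-II: An Exponential Gap in Shots

Let $N_L(\tau)$ be the least $n$ for which some depth-$L$ network and some time with budget at most $\tau$ achieve $\overline{\mathcal E}_n\le1/8$ on subspace tasks.

**Theorem 5.** *For every $L\ge1$ and $\tau>0$ we have $N_L(\tau)\ge3r/4$. For $L\le2$ we also have*

$$N_L(\tau)\ge\min\Big\{\frac d{8\tau},\ \frac12e^{r/(16\tau)}\Big\}.$$

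*There is a universal $\tau_0$ such that for all $\tau\ge\tau_0$,*

$$N_2(\tau)\le\min\big\{8(d+1),\ 61\,r\,e^{34r/\tau}\big\},\qquad N_L(\tau)\le8r\quad(L\ge3).$$

*Width $4r$ suffices for the last bound. Consequently, for $\tau\ge\tau_0$,*

$$\log N_2(\tau)\asymp\min\{\log d,\ \log r+r/\tau\}.$$

Fix $\tau\ge\tau_0$, let $d$ grow, and take $r=\lceil16\tau\log d\rceil$. Three hidden layers then need $\Theta(\log d)$ shots. Two hidden layers need $\Theta(d)$, the same order as linear regression from scratch. The gap can also be read in time. With $n=8r$ and $d\ge r^2$, three hidden layers need budget $O(1)$, and two need $\Omega(r/\log r)$.

**Connection with other adaptation rules.** The lower bound for $L\le2$ uses only the inequality $\lambda\psi_t(\lambda)^2\le t$. It therefore covers the order-one and order-two Padé approximations used by Zhou et al. (2021), whose filters lie between $0$ and $t/(1+t\lambda/2)$. It also covers $k$ gradient steps on the linearized model when $\alpha\lambda_{\max}(H)\le2$ almost surely. In that case the filter $\psi=\alpha\sum_{i<k}(1-\alpha\lambda)^i$ satisfies $\lambda\psi^2\le2k\alpha$, so the bound holds with $\tau=4k$.

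**On the assumptions.** Theorem 1(a) uses only $\sigma\ge0$ and $\sigma'\ge0$. The lower bounds in Theorem 5 therefore also hold for sigmoid and softplus networks. The scale of the inputs relative to the first-layer bias does matter. If the network receives $sx$ with $0<s\le1$, the proof of Theorem 3 gives $n/(1+s^2d)$ in place of $n/(d+1)$, which yields no separation when $s^2d=O(1)$.

## 4 Regression with Unlimited Adaptation Time

We now remove the budget and allow every $t\in[0,\infty]$.

### 4.1 Sine Waves

Following Finn et al. (2017), Zhou et al. (2021) test their methods on sine waves with two hidden layers. We take

$$x\sim\mathrm{Unif}[-5,5],\qquad y(x)=\xi_1\sin x+\xi_2\cos x,$$

where $\xi$ has a finite, nonsingular covariance. This includes the usual random amplitudes and phases.

**Theorem 6.** *On sine wave tasks, the infimum of $\overline{\mathcal E}_n$ over depth-$L$ networks and all times is zero if and only if either $L\ge3$ and $n\ge2$, or $L=2$ and $n\ge3$.*

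Two shots determine a sine wave almost surely. Nevertheless, the two-shot energy with two hidden layers is bounded away from zero, uniformly over widths, weights and times.

### 4.2 Periodic Tasks

Between one and two hidden layers, the gap is unbounded even at constant error. Let $x$ be uniform on $\{1,\dots,12M\}$, and let $y(x)=\xi_{x\bmod12}$ for twelve independent uniform signs.

**Theorem 7.** *On these tasks, every depth-one network has $\overline{\mathcal E}_n\ge\frac14(1-n/M)$ at every time. For each $L\ge2$ and each $M$, some depth-$L$ network and finite time achieve $\overline{\mathcal E}_{16}<1/8$.*

## 5 Conclusion

For fully-connected ReLU regression at unrestricted width, three hidden layers let the Meta-RKHS energies approach their value for any continuous PSD kernel. Two hidden layers obey a positivity constraint. It costs exactly one shot on sine waves with unlimited time, and can cost exponentially many shots on subspace tasks with a bounded budget. Our upper bounds show that good weights exist; they do not show that meta-training finds them. Our lower bounds concern adaptation with a frozen NTK and make no claim about the nonlinear inner loop of MAML.

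## A Proof of Theorem 1 and Corollary 2

The construction uses the rescaling symmetry of ReLU networks (Dinh et al., 2017). Designing the backward signal separately from the output, with the help of a trainable constant unit, is in the spirit of Finn & Levine (2018).

**Part (a).** In (2), the term $h=1$ has the form $\Lambda B$. The term $h=L+1$ has the nonnegative features $1$ and $g^L_j$. If $L=2$, only the term $h=2$ remains. Since $b^2_j=W^3_j\mathbf 1[z^2_j>0]$, it has the nonnegative features $|W^3_j|\mathbf 1[z^2_j>0]$ and $|W^3_j|\mathbf 1[z^2_j>0]\,g^1_i$.

**Necessity in (b) and (c).** Limits of PSD kernels are PSD. For finite $F$, consider the matrices $\phi\otimes\phi$ with $\phi\ge0$ and $\Lambda(u\otimes u)$ that have matrix trace one. They form a compact set, because $\Lambda(x,x)\ge1$. Its convex hull is compact and excludes zero, so the cone $\mathcal C(F)$ that it generates is closed. Now apply (a).

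**Reduction to finitely many continuous features.** Let $F$ be a finite $\eta$-net of $\mathcal X$. Let $(\pi_a)_{a\in F}$ be a continuous partition of unity with $\pi_a$ supported within distance $2\eta$ of $a$. For a matrix $G$ on $F$, put

$$G^\pi(x,x')=\sum_{a,a'\in F}\pi_a(x)\pi_{a'}(x')G(a,a').$$

This operation replaces each feature $v$ by the continuous feature $\sum_av(a)\pi_a$, and it preserves nonnegativity. By uniform continuity, $K^\pi\to K$ uniformly as $\eta\to0$.

If $K=P+\Lambda B$ on $F$, then $|B(a,a')|\le\sup_xK(x,x)$. Hence $K^\pi-(P^\pi+\Lambda B^\pi)=O(\eta)$ uniformly. Reachable pairs are closed under uniform limits. It therefore suffices to treat (3) with continuous features in (b), and $\sum_ju_j\otimes u_j$ with continuous features in (c).

**Staircases.** Call the output of a depth-one network *shallow*. Shallow functions are uniformly dense in $C(\mathcal X)$ (Leshno et al., 1993). If $s$ is shallow and $|s|<R$, then

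$$-R\,\mathbf 1[1>0]+\eta\sum_{k=0}^{\lceil2R/\eta\rceil}\mathbf 1[s+R-k\eta>0]$$

is within $\eta$ of $s$. So every continuous $u$ is uniformly approximable by a *staircase* $\hat u=\sum_ka_k\mathbf 1[s_k>0]$ with shallow $s_k$.

Fix staircases $\hat u_j$ and shallow approximations $\hat f,\hat\phi_i$. Let $g$ collect the hidden units of all the shallow functions involved. Put $g$ in layer $1$ and copy it up to layer $L-1$ with identity weights, which is possible because $g\ge0$. Let the units $\sigma(\hat f)$ and $\sigma(-\hat f)$ in layer $L$ contribute their difference $\hat f$ to the output.

Let $\delta>0$. For each staircase $\hat u$, add a unit $p$ to layer $L-1$ with zero incoming weights and bias $\delta$. Add pairs of units to layer $L$ that contribute

$$\sum_ka_k\big[\sigma(s_k+p/\delta-1)-\sigma(s_k)\big]$$

to the output. Since $p\equiv\delta$, this contribution is zero. The backward signal of $p$ is exactly $\hat u/\delta$. It does not propagate further down, because the incoming weights of $p$ vanish.

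**Sufficiency in (b).** Take $L=2$, and add the units $\sigma(\hat\phi_i/\delta)$ to layer $2$ with zero output weights. Apart from their activations and the backward signals of the units $p$, every quantity in (2) stays bounded as $\delta\to0$. Therefore $f_\theta=\hat f$ and, uniformly,

$$\delta^2\Theta\to\sum_i\sigma(\hat\phi_i)\otimes\sigma(\hat\phi_i)+\Lambda\sum_j\hat u_j\otimes\hat u_j.$$

Since $\phi_i\ge0$, we have $|\sigma(\hat\phi_i)-\phi_i|\le|\hat\phi_i-\phi_i|$. Refining the approximations proves (b).

**Sufficiency in (c).** Take $L\ge3$. Multiply the incoming weights and biases of layer $L-2$ by $\sqrt\delta$, and divide its outgoing weights by $\sqrt\delta$. The output is unchanged, while $g^{L-2}=O(\sqrt\delta)$ and $b^{L-2}=O(\delta^{-1/2})$. The term $h=L-1$ of (2) is now

$$\Big(\delta^{-2}\sum_j\hat u_j\otimes\hat u_j+O(1)\Big)\big(1+O(\delta)\big),$$

and every other term is $O(1/\delta)$. Hence $\delta^2\Theta\to\sum_j\hat u_j\otimes\hat u_j$ uniformly. Refining the approximations proves (c). ∎

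**Remark 1.** On the hypercube, $x_j=\sigma(x_j+2)-2$, and $x_j=\mathbf 1[x_j>0]-\mathbf 1[-x_j>0]$ is itself a staircase. The construction therefore reaches $\big(0,\sum_{j\le r}x_j\otimes x_j\big)$ with width $4r$.

**Proof of Corollary 2.** Given $X$ and a test point $x$, the value $f^t(x)$ is an affine function of $y(X)$. By the normal equations, its mean squared error is at least the bracket in the statement.

The pair $(m,\Gamma)$ is reachable by Theorem 1(c). Since $2\psi_t-\lambda\psi_t^2=\psi_{2t}$, its conditional mean squared error is

$$\Gamma(x,x)-\tfrac1n\Gamma(x,X)\,\psi_{2t}(H)\,\Gamma(X,x).$$

The vector $\Gamma(X,x)$ is orthogonal to $\ker H$, so this decreases to the bracket as $t\to\infty$. Dominated convergence finishes the proof. ∎

## B Proof of Theorem 3

We first record bounds on the sharpness. Let $K(x,x')=\Phi(x)\cdot\Phi(x')$ with finite-dimensional $\Phi$ and $K(x,x)\le\kappa$. Put $\hat\Sigma=\frac1n\sum_i\Phi(x^i)\Phi(x^i)^\top$. Then $\hat\Sigma$ has the same nonzero eigenvalues as $H$, and $\mathbb E\hat\Sigma$ has the same nonzero eigenvalues as $K$. We have

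$$\max\Big\{\|K\|_{\rm op},\ \frac{\operatorname{tr}K}n\Big\}\le S_n(K)\le\|K\|_{\rm op}+\frac\kappa{\sqrt n}.\tag{4}$$

The lower bounds follow from convexity of $\lambda_{\max}$ and from $\lambda_{\max}(H)\ge H_{11}$. The upper bound follows from $\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|_F^2\le\kappa^2/n$.

Write $K=P+\Lambda B$ and $S=S_n(K)$. Both summands are PSD, so each has operator norm at most $S$ and trace at most $nS$.

**The completely positive part.** That uncentered features create a large eigenvalue goes back to LeCun et al. (1991). To control arbitrary features we use the level-one inequality (Chang, 2002), with an entropy proof as in Impagliazzo et al. (2014).

Let $\phi\ge0$ with $\mathbb E\phi=1$. Let $v_j=\langle\phi,x_j\rangle$ for $j\le r$, and $v_j=0$ otherwise. Jensen's inequality for the probability measure $\phi\,d\mu$ gives

$$\|v\|^2-\mathbb E[\phi\log\phi]=\mathbb E\Big[\phi\log\frac{e^{v\cdot x}}\phi\Big]\le\log\mathbb Ee^{v\cdot x}\le\tfrac12\|v\|^2.$$

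It also gives $\mathbb E[\phi\log\phi]\le\log\mathbb E\phi^2$. Thus $\|v\|^2\le2\log\mathbb E\phi^2$.

If $P\ne0$, write $P=\sum_ic_i\,\phi_i\otimes\phi_i$ with $c_i>0$, $\phi_i\ge0$ and $\mathbb E\phi_i=1$. Then $c:=\sum_ic_i=\langle1,P1\rangle\le S$. By concavity of the logarithm,

$$rA(P)\le2\sum_ic_i\log\mathbb E\phi_i^2\le2c\log\frac{\operatorname{tr}P}c\le2c\log n+2c\log\frac Sc\le(2\log n+1)S.$$

The last step uses $c\log(S/c)\le S/e$.

**The first-layer part.** Put $x_0=1$, so that $\Lambda(u\otimes u)=\sum_{l=0}^d(ux_l)\otimes(ux_l)$. For each $j$, the functions $x_0x_j,\dots,x_dx_j$ are orthonormal. Bessel's inequality gives

$$\sum_{l=0}^d\langle ux_l,x_j\rangle^2\le\|u\|^2=\frac{\operatorname{tr}\big(\Lambda(u\otimes u)\big)}{d+1}.$$

Average over $j\le r$ and sum over the features of $B$. This yields $A(\Lambda B)\le nS/(d+1)$. Adding the two parts proves the theorem. ∎

## C Proof of Theorem 4

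**Three kernels.** An $n\times k$ matrix $G$ of independent uniform signs satisfies $\mathbb E\|G\|_{\rm op}^2\le C(n+k)$ for a universal $C$. This is the integrated form of Vershynin (2018, Theorem 4.4.5). Hence $K_{\rm sub}=\sum_{j\le r}x_j\otimes x_j$ and $\Lambda$ satisfy, after enlarging $C$,

$$A(K_{\rm sub})=A(\Lambda)=1,\qquad S_n(K_{\rm sub})\le C(1+r/n),\qquad S_n(\Lambda)\le C(1+d/n).\tag{5}$$

For $0<\rho\le1$, the standard noise kernel on the first $r$ coordinates is

$$K_\rho(x,x')=\prod_{j\le r}(1+\rho x_jx_j')=2^{-r}\sum_{s\in\{\pm1\}^r}\phi_s(x)\phi_s(x'),\qquad\phi_s(x)=\prod_{j\le r}(1+\sqrt\rho\,s_jx_j)\ge0.$$

Both $\Lambda$ and $K_\rho$ lie in $\mathcal C(\mathcal X)$. The nonzero eigenvalues of $K_\rho$ are $\rho^{|J|}$, with eigenfunctions $\prod_{j\in J}x_j$ for $J\subset\{1,\dots,r\}$. With (4), this gives

$$A(K_\rho)=\rho,\qquad K_\rho(x,x)\le e^{\rho r},\qquad S_n(K_\rho)\le1+e^{\rho r}/\sqrt n.\tag{6}$$

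**The infimum.** Since $\mathbb Ey=0$,

$$\widetilde{\mathcal E}(\alpha,f,K)=\tfrac12-\alpha A(K)+\Big(\tfrac12\|f\|^2-\alpha\langle f,Kf\rangle\Big).$$

If $\alpha S_n(K)\le1/2$, the bracket is nonnegative by (4), and it vanishes at $f=0$. On the finite set $\mathcal X$ every kernel is continuous, and by Theorem 1 reachability does not depend on $f$. The infimum is therefore $\frac12-\tau\gamma_L$, where $\gamma_L$ is the supremum of $A(K)/S_n(K)$ over nonzero kernels reachable at depth $L$.

Every PSD kernel has $A(K)\le\min\{\|K\|_{\rm op},\operatorname{tr}K/r\}$. By (4), $\gamma_L\le\min\{1,n/r\}$. For $L\ge3$, the kernel $K_{\rm sub}$ matches this up to a constant, by (5).

For $L=2$, the upper bound follows from Theorem 3 and $\gamma_2\le1$. For the lower bound, $\Lambda$ gives $\gamma_2\ge\min\{1,n/d\}/(2C)$. The kernel $K_\rho$ with $\rho=\min\{1,\log(2n)/(2r)\}$ gives $\gamma_2\ge\rho/(1+\sqrt2)$, by (6). The larger of these two bounds has the claimed order.

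Finally, let $\tau>1/2$. Take $K\equiv1$, so that $S_n(K)=1$, and take $\frac12<\alpha<\tau$ and $f\equiv R$. This pair is reachable, and its energy $\frac12+(\frac12-\alpha)R^2$ tends to $-\infty$ as $R\to\infty$. ∎

## D Proof of Theorem 5

**Lower bounds.** The task is isotropic in an $r$-dimensional space, and $\dim U_X\le n$. So (1) gives $2\overline{\mathcal E}_n\ge1-n/r$, and hence $N_L(\tau)\ge3r/4$.

Let $\Phi$ be a feature map of $\Theta$, and let $\Phi_X$ be the matrix with rows $\Phi(x^i)$. Then $f^t=f_0+w\cdot\Phi$, where $f_0$ does not depend on the task and

$$w=\tfrac1n\Phi_X^\top\psi_t(H)\,y(X).$$

Since $\lambda\psi_t(\lambda)^2=(1-e^{-t\lambda})\psi_t(\lambda)\le t$,

$$\mathbb E\|w\|^2=\tfrac1n\mathbb E\big[y(X)^\top H\psi_t(H)^2y(X)\big]\le t.$$

Also $\mathbb E\langle y,f_0\rangle=0$ and $\mathbb E\|\int y\Phi\,d\mu\|^2=A(\Theta)$. Cauchy–Schwarz gives $\mathbb E\langle y,f^t\rangle\le\sqrt{tA(\Theta)}$. Since $\mathbb E\|y\|^2=1$, a second application gives

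$$\sqrt{2\overline{\mathcal E}_n}\ge\mathbb E\langle y,y-f^t\rangle\ge1-\sqrt{tA(\Theta)}.$$

Thus $\overline{\mathcal E}_n\le1/8$ forces $tA(\Theta)\ge1/4$. For $L\le2$, Theorem 3 then yields

$$\frac{1+2\log n}r+\frac n{d+1}\ge\frac1{4\tau}.$$

One of the two summands is at least $1/(8\tau)$. Hence $n\ge e^{-1/2}e^{r/(16\tau)}$ or $n\ge d/(8\tau)$.

**Upper bounds.** We use a leave-one-out argument in the style of Bousquet & Elisseeff (2002).

**Lemma 8.** *Let $K(x,x')=\Phi(x)\cdot\Phi(x')$ with $K(x,x)\le\kappa$, and suppose each task has the form $y=w_y\cdot\Phi$. If $t>0$ and $n\ge t\kappa$, then*

$$\overline{\mathcal E}_n(t,0,K)\le\frac9{4e}\cdot\frac{\mathbb E\|w_y\|^2}t.$$

*Proof.* Fix the task. The definition of $f^t$ gives

$$y-f^t=(e^{-t\hat\Sigma}w_y)\cdot\Phi.\tag{7}$$

Let $x^0$ be an independent test point. Put $\Phi_0=\Phi(x^0)$, $\Sigma_+=\hat\Sigma+\Phi_0\Phi_0^\top/n$ and $\varepsilon(s)=\Phi_0^\top e^{-s\Sigma_+}w_y$. The matrix $\Sigma_+$ is invariant under permutations of $x^0,\dots,x^n$, so

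$$\mathbb E\varepsilon(s)^2=\frac n{n+1}\mathbb E\big[w_y^\top\Sigma_+e^{-2s\Sigma_+}w_y\big]\le\frac{\|w_y\|^2}{2es}.$$

Duhamel's formula reads

$$e^{-t\hat\Sigma}=e^{-t\Sigma_+}+\frac1n\int_0^te^{-(t-s)\hat\Sigma}\,\Phi_0\Phi_0^\top\,e^{-s\Sigma_+}\,ds.$$

Together with (7), it gives

$$|y(x^0)-f^t(x^0)|\le|\varepsilon(t)|+\frac\kappa n\int_0^t|\varepsilon(s)|\,ds.$$

By Minkowski's inequality, the root mean square of the left side is at most $(1+2t\kappa/n)\|w_y\|/\sqrt{2et}\le3\|w_y\|/\sqrt{2et}$. Square, halve and average over tasks. ∎

Since $9<4e$, the choice $t=8\,\mathbb E\|w_y\|^2$ gives energy strictly below $1/8$ whenever $n\ge t\kappa$. We apply this to the three kernels of Appendix C. Fix $\tau_0>\max\{17,9C\}$, with $C$ as in (5).

- For $K_{\rm sub}$, take $t=8$ and $n=8r$. The budget is at most $9C<\tau$.
- For $\Lambda$, take $t=8$ and $n=8(d+1)$. The budget is again at most $9C$.
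- For $K_\rho$, take $\rho=\max\{17/\tau,1/r\}\le1$. Its feature map $(\rho^{|J|/2}\prod_{j\in J}x_j)_J$ gives $\mathbb E\|w_y\|^2=1/\rho$, so $t=8/\rho\le8r$. Take $n=\lceil8re^{2\rho r}\rceil\le61re^{34r/\tau}$. By (6), $n\ge t\kappa$ and $S_n\le2$. The budget is at most $16/\rho<\tau$.

The energy and budget inequalities are strict, so they pass to actual networks by Theorem 1. The first case needs $L\ge3$ and uses width $4r$, by Remark 1. The other two need only $L=2$.

**The order of $\log N_2$.** The upper estimate is immediate. For the lower one, write $N=N_2(\tau)$. From $N\ge3r/4$ and $r\ge2$ we get $N\ge2$ and $r\le N^2$. This settles the case $\tau\ge r$. If $\tau<r$, the lower bound gives either $d\le8rN\le N^6$ or $e^{r/(16\tau)}\le2N\le N^2$. Either alternative, together with $r\le N^2$, proves the claim. ∎

## E Proof of Theorem 6

**Attainability.** For $L\ge3$ and $n\ge2$, use the feature map $\Phi=(\sin,\cos)$. For $L=2$ and $n\ge3$, use the nonnegative feature map $\Phi=(1,1+\sin,1+\cos)$. With $f=0$, both pairs are reachable. In both cases every task is linear in $\Phi$, and $\hat\Sigma$ is almost surely invertible. By (7) and dominated convergence, the energy tends to zero as $t\to\infty$.

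**Reduction to angles.** Let $V=\operatorname{span}\{\sin,\cos\}$, and for finite-dimensional subspaces put

$$\Delta(V,U)=\sup_{v\in V,\ \|v\|=1}\operatorname{dist}(v,U).$$

The covariance of $\xi$ is nonsingular, so (1) gives

$$\overline{\mathcal E}_n\ge c\,\mathbb E\,\Delta(V,U_X)^2\tag{8}$$

with $c>0$ depending only on the task distribution. We use a standard fact about principal angles:

$$\dim U\le\dim V\ \text{ and }\ \Delta(V,U)<1\quad\Longrightarrow\quad\dim U=\dim V\ \text{ and }\ \Delta(U,V)=\Delta(V,U).\tag{9}$$

In particular, $\Delta(V,U_X)=1$ when $n=1$, so the infimum is then positive at every depth. Two cases remain.

**Two hidden layers and two shots.** Suppose the infimum is zero. By (8), there is a sequence of kernels $K\in\mathcal C(\mathcal X)$ with $\mathbb E\Delta(V,U_X)^2\le\eta^2$, where $0<\eta<1$ and $\eta\to0$. All limits below are along this sequence.

*Step 1: normalization.* Let $Z$ be the set of $z$ with $\mathbb E[\Delta(V,U_X)^2\mid x^1=z]\le\eta$. By Markov's inequality, $\mu(Z^c)\le\eta$. Let $\Pi$ be the orthogonal projection onto $V^\perp$, and put $k_z=K(\cdot,z)$. For each $z\in Z$, some value of $x^2$ has $\Delta(V,U_X)^2\le\eta$. By (9),

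$$k_z\ne0,\qquad\|\Pi k_z\|\le\sqrt\eta\,\|k_z\|.$$

The supremum norm and the $L^2$ norm are equivalent on $V$. Splitting $k_z$ into its components in $V$ and $V^\perp$ therefore gives $\|\mathbf 1_{Z^c}k_z\|=O(\sqrt\eta)\|k_z\|$. It follows that $\|\Pi(\mathbf 1_Zk_z)\|=O(\sqrt\eta)\|\mathbf 1_Zk_z\|$, uniformly in $z\in Z$.

Let $K'$ be $\mathbf 1_Z(x)\mathbf 1_Z(z)K(x,z)$, rescaled to have Hilbert–Schmidt norm one. Then $K'\in\mathcal C(\mathcal X)$, and integrating over $z$ gives $\|\Pi K'\|_{\rm HS}\to0$.

Write $K'=P+\Lambda B$, and define the seminorm $|h|_G=\langle h,Gh\rangle^{1/2}$ for a PSD kernel $G$. Then

$$|h|_{K'}^2=|h|_P^2+|h|_B^2+|xh|_B^2,\qquad\text{and}\qquad|q|_{K'}\to0\ \text{ for every fixed }q\perp V.\tag{10}$$

*Step 2: the completely positive part.* Let

$$q_0(x)=\frac2{\#\{k\in\mathbb Z:\ x+2\pi k\in[-5,5]\}}\in\{1,2\}.$$

For $v\in V$ we have $\int_{-5}^5q_0v=2\int_0^{2\pi}v=0$, so $q_0\perp V$. Since $P\ge0$ pointwise and $q_0\ge1$, (10) gives

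$$|v|_P\le\|v\|_\infty\,|q_0|_P\to0\qquad(v\in V).$$

*Step 3: the first-layer part.* Fix $h\in L^2(\mu)$. The functions $\sin x$, $\cos x$, $x\sin x$ and $x\cos x$ are linearly independent. So there is $q_1\perp V$ with $\langle q_1,xv\rangle=\langle h,v\rangle$ for all $v\in V$. Then $q_2=h-xq_1$ is also orthogonal to $V$, and (10) gives

$$|h|_B\le|xq_1|_B+|q_2|_B\le|q_1|_{K'}+|q_2|_{K'}\to0.$$

*Step 4: contradiction.* For $v\in V$, apply Step 3 to $h=v$ and $h=xv$. With Step 2, this yields $|v|_{K'}\to0$. Since $\|K'\|_{\rm op}\le1$, we get $\|K'v\|\le|v|_{K'}\to0$. Summing squares over an orthonormal basis of $V$ gives $\|(I-\Pi)K'\|_{\rm HS}\to0$. Together with $\|\Pi K'\|_{\rm HS}\to0$, this contradicts $\|K'\|_{\rm HS}=1$.

**One hidden layer.** Let the units have pre-activations $\ell_j(x)=w_jx+\beta_j$ and output weights $a_j$. Then

$$\Theta(x,x')=1+\sum_j\mathbf 1[\ell_j(x)>0]\,\mathbf 1[\ell_j(x')>0]\,\big(\ell_j(x)\ell_j(x')+a_j^2(1+xx')\big).\tag{11}$$

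With probability $(3/10)^n$, all shots lie in $[-5,-2)$. Let $x'<-2$, and let $x$ range over $D=(-2,5)$.

Units with no kink in $D$ contribute affine functions of $x$. Units with a kink in $D$ and $w_j>0$ are inactive at $x'$. Let $J$ index the remaining units, which have $w_j<0$ and kinks $c_j\in D$. They contribute $p(x)+x'q(x)$, where

$$p=\sum_{j\in J}\big(w_j^2c_j\,\sigma(c_j-x)+a_j^2\,\mathbf 1[x<c_j]\big),\qquad q=\sum_{j\in J}\big(-w_j^2\,\sigma(c_j-x)+a_j^2\,x\,\mathbf 1[x<c_j]\big).$$

Differentiating in the sense of distributions on $D$, with $\delta_c$ the point mass at $c$, gives

$$xp''-q''=\sum_{j\in J}\big(w_j^2(1+c_j^2)+2a_j^2\big)\,\delta_{c_j}\ge0.\tag{12}$$

Let $T$ restrict a function to $D$ and project it orthogonally off the affine functions. This map is bounded, and it is injective on $V$. On the event above, $TU_X\subset U:=\operatorname{span}\{Tp,Tq\}$. Hence $\Delta(TV,U)\le C'\Delta(V,U_X)$ for a universal $C'$. By (8), it suffices to bound $\Delta(TV,U)$ away from zero over all networks.

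Suppose instead that $\Delta(TV,U)\to0$ along a sequence. By (9), $U$ is eventually two-dimensional and $\Delta(U,TV)\to0$. Multiply $p$ and $q$ by a common positive constant so that $\|Tp\|^2+\|Tq\|^2=1$. Along a subsequence, $(Tp,Tq)\to(Tv_1,Tv_2)$ with $v_1,v_2\in V$ not both zero. Inequality (12) is unaffected by affine terms and passes to $L^2$ limits. Since $v_i''=-v_i$, we obtain

$$v_2(x)-xv_1(x)\ge0\qquad\text{on }D.$$

The interval $D$ has length $7>2\pi$. If $v_1=0$, the inequality forces $v_2=0$, a contradiction. Otherwise $v_1$ has two zeros $z$ and $z+\pi$ in $D$. There $v_2(z)\ge0$ and $-v_2(z)=v_2(z+\pi)\ge0$, so $v_2(z)=0$ and $v_2=\lambda v_1$ for some $\lambda$. But $(\lambda-x)v_1(x)$ changes sign at any zero of $v_1$ other than $\lambda$. This is again a contradiction. ∎

## F Proof of Theorem 7

**One hidden layer.** Split $\mathcal X$ into $M$ blocks of twelve consecutive integers. Given $X$, at least $M-n$ blocks contain no shot. Fix such a block, and consider (11) with $x$ inside it and $x'$ outside it.

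Units whose activation indicator is constant on the block contribute affine functions of $x$. Every other indicator is monotone and changes within the block, so it is constant on each side of the block. These units together contribute $p_-(x)+x'q_-(x)$ when $x'$ is on the left and $p_+(x)+x'q_+(x)$ when $x'$ is on the right, for four fixed functions $p_\pm,q_\pm$.

The restriction of $U_X$ to the block therefore has dimension at most six. The restriction of $y$ is a centered vector in $\mathbb R^{12}$ with identity covariance. Its expected squared Euclidean distance from any affine space of dimension at most six is at least six. Hence

$$\overline{\mathcal E}_n\ge\frac12\cdot\frac{6(M-n)}{12M}=\frac14\Big(1-\frac nM\Big).$$

**Two or more hidden layers.** The kernel $K(x,x')=\mathbf 1[x\equiv x'\bmod12]$ has the twelve residue indicators as nonnegative features. So $(0,K)$ is reachable at every depth $L\ge2$. As $t\to\infty$, its predictor becomes exact on the observed residues and stays zero on the others. The energy thus tends to $\frac12(11/12)^n$, which is strictly below $1/8$ for $n=16$. A large finite $t$ and a sufficiently accurate network from Theorem 1 complete the proof. ∎
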